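# Removing Overestimation Via Lipschitz Operators: A Lee–Yang Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Soft Mellowmax operator may expand distances, but only by a factor that does not depend on the number of actions. We ask how much overestimation an operator with this property can remove without oversmoothing elsewhere. For i.i.d. bounded estimation errors, we prove that the bias can be made arbitrarily small, uniformly in the action values and the number of actions, if and only if the moment generating function of the error has no zero with positive real part. For symmetric errors this is the Lee–Yang property.

The standard model, with errors uniform on $[-\epsilon,\epsilon]$, lies on the boundary of this criterion. In that model, the shortest interval to which $L$-Lipschitz operators can confine the bias for every number of actions has length exactly $2\epsilon/(L+1)$ for $1\le L\le3$, and length of order $\epsilon/\log L$ for large $L$. No non-expansion improves on the plain maximum. With several agents, the optimal bias adds up exactly under linear value decomposition, while some monotonic mixers admit no correction with a subexponential Lipschitz constant.

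## 1 Introduction

Q-learning maximizes over estimated action values, so zero-mean errors in the estimates become a positive error in the target. Thrun and Schwartz (1993) quantified this with independent errors uniform on $[-\epsilon,\epsilon]$: when $n$ actions are tied, the bias is $\epsilon(n-1)/(n+1)$. Their model remains a standard test for remedies such as double DQN (van Hasselt, Guez, and Silver 2016).

One family of remedies changes the maximum itself. It includes the Boltzmann operator (Song, Parr, and Carin 2019) and Mellowmax (Asadi and Littman 2017). Gan, Zhang, and Tan (2021) observed that Mellowmax oversmooths in large action spaces and proposed Soft Mellowmax (SM2). They showed that it lowers the bias at tied actions, for one agent and for several. Unlike Mellowmax, SM2 can expand distances. Unlike the Boltzmann operator, it has a Lipschitz constant bounded independently of $n$. This suggests the question of the present paper: *how much bias can a bounded amount of expansion remove?*

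Earlier work gives two kinds of information. Exactly unbiased estimators of a largest mean do not exist in standard models (Blumenthal and Cohen 1968; Dhariyal, Sharma, and Krishnamoorthy 1985). There are also bias bounds for particular estimators, including sharp ones for the maximum (Aven 1985; van Hasselt 2013; Viakhirev, Borodin, and Mkrtchian 2026). To our knowledge, the optimum over all operators with a given Lipschitz constant has not been determined.

Our main result, Theorem 3.3, shows that the answer depends on the complex zeros of the error's moment generating function. For uniform errors we also find the exact optimum for Lipschitz constants up to 3, and its order for all larger constants. We then treat the multi-agent model of Gan, Zhang, and Tan.

Two ideas come from other areas. Zeros in the right half-plane are known to destabilize one-sided deconvolution (Abramovich, Pensky, and Rozenholc 2013). Our problem is not one-sided, but a large action space turns out to make it so. Dimension-free estimation by analytic continuation comes from lossy population recovery (Moitra and Saks 2013; Polyanskiy, Suresh, and Wu 2017). That problem corresponds to uniform errors with action values restricted to two known levels. Here the values are arbitrary real numbers and the error law is general.

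Section 2 fixes the model. Section 3 states the single-agent results, Section 4 treats several agents, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background

We consider finite MDPs with $n\ge2$ actions, transitions $P$, rewards $R$ and discount $\gamma\in(0,1)$. An *operator* is a continuous function $F:\mathbb R^n\to\mathbb R$. It defines the backup
$$\mathcal T_FQ(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,F(Q(s',\cdot)).$$
Lipschitz constants always refer to the infinity norm. The constant of $\mathcal T_F$ is at most $\gamma\operatorname{Lip}(F)$, with equality in a one-state MDP. Hence $\mathcal T_F$ is a contraction in every MDP exactly when $\operatorname{Lip}(F)<1/\gamma$.

### 2.1 The Soft Mellowmax Operator and the Error Model

For $\alpha\ge0$ and $\omega>0$, SM2 can be written as
$$sm(x)=\frac1\omega\Big[\log\sum_i e^{(\alpha+\omega)x_i}-\log\sum_i e^{\alpha x_i}\Big].$$
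Mellowmax is the case $\alpha=0$. Since log-sum-exp is 1-Lipschitz, SM2 is $(1+2\alpha/\omega)$-Lipschitz for every $n$.

An operator receives $q+Z$, where $q\in\mathbb R^n$ holds the true action values. The errors $Z_1,\dots,Z_n$ are i.i.d. with a known law whose support has endpoints $\pm\epsilon$. The law need not be symmetric or centered. We write
$$M(\lambda)=\mathbb E\,e^{\lambda Z_1},\qquad\lambda\in\mathbb C.$$
*Uniform errors* means the uniform law on $[-\epsilon,\epsilon]$.

## 3 Lipschitz Operators

### 3.1 The Bias Spread

The bias of $F$ at $q$ is $\Theta_F(q)=\mathbb E F(q+Z)-\max_i q_i$. Subtracting a constant from $F$ cancels the bias at any single $q$ and changes no greedy decision. We therefore measure the *spread*
$$\Delta(F)=\sup_q\Theta_F(q)-\inf_q\Theta_F(q),$$
which accounts for overestimation and oversmoothing together. For $L\ge1$, let
$$B_n(L)=\inf_{\operatorname{Lip}(F)\le L}\Delta(F),\qquad B(L)=\sup_nB_n(L).$$
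Equivalently, $B_n(L)/2$ is the least worst-case absolute bias of an $L$-Lipschitz operator.

**Example 3.1.** We have $sm(0)=0$. With $T=\log(n-1)/(\alpha+\omega)$, we also have $sm(0,-T,\dots,-T)\le(\log2)/\omega-T$. The errors move each value by at most $(1+2\alpha/\omega)\epsilon$. So for fixed parameters the spread of SM2 tends to infinity with $n$, while that of the maximum is at most $2\epsilon$.

### 3.2 Contraction

We begin with small $L$, the range relevant to contraction. Let $x_{(1)}\ge x_{(2)}$ denote the two largest entries of $x$.

**Theorem 3.1 (Exact trade-off).** *Let the errors be uniform, let $L\ge1$, and put $t=2/(L+1)$.*

*(I) For every $n$,*
$$B_n(L)\ge2\epsilon\Big(\frac t2-\frac1n+\frac{t^n}{n(n+1)}\Big).$$

*(II) If $L\le3$, the operator*
$$F(x)=x_{(1)}+\frac{L-1}{2}\min\Big\{x_{(1)}-x_{(2)},\ \frac{4\epsilon}{L+1}\Big\}-\epsilon\tag{1}$$
*is $L$-Lipschitz, and its bias lies in $[-2\epsilon/(L+1),\,0]$ for all $n$ and $q$.*

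*(III) Consequently,*
$$B_n(1)=\Delta(\max)=\epsilon\,\frac{n-1}{n+1},\qquad B(L)=\frac{2\epsilon}{L+1}\quad\text{for }1\le L\le3.$$

The proof is in Appendix A.1.

A non-expansion such as Mellowmax can thus shift the range of the bias, but cannot make it shorter than that of the maximum. The operator (1) shortens it by giving the runner-up a *negative* weight. At $L=3$ it is a clipped and shifted form of the endpoint estimator $2x_{(1)}-x_{(2)}$ of Robson and Whitlock (1964).

### 3.3 Performance Bound

Let $\bar F(q)=\mathbb EF(q+Z)$, so that $\mathcal T_{\bar F}$ is the expected noisy backup. Define $\operatorname{Loss}(F)$ as the supremum of $V^*(s)-V^\pi(s)$ over all MDPs with $n$ actions, all states $s$, and all policies $\pi$ that are greedy for a fixed point of $\mathcal T_{\bar F}$.

**Theorem 3.2.** *For every operator, $\operatorname{Loss}(F)=\dfrac{\gamma}{1-\gamma}\,\Delta(F)$.*

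**Corollary 3.1.** *For uniform errors, $\operatorname{Loss}(\max)=\frac{\gamma\epsilon}{1-\gamma}\cdot\frac{n-1}{n+1}$. If $\mathcal T_F$ is a contraction in every MDP, then*
$$\operatorname{Loss}(\max)-\operatorname{Loss}(F)\le\frac{\gamma\epsilon}{1+\gamma}\cdot\frac{n+3}{n+1}<\epsilon.$$
*For $\gamma\ge1/3$, the supremum of the left side over such $F$ tends to $\gamma\epsilon/(1+\gamma)$ as $n\to\infty$.*

The proofs are in Appendix A.2.

The loss of the maximum grows with the horizon, but the part that a contraction can recover stays bounded. For $\gamma=0.99$ and $n\ge7$, that part is below one percent of the loss. This is consistent with the overestimation theorem of Gan, Zhang, and Tan, which concerns tied actions only.

### 3.4 Removing Overestimation

We now allow any Lipschitz constant that does not grow with $n$.

**Theorem 3.3 (Criterion).** *For every bounded error law, $\lim_{L\to\infty}B(L)=0$ if and only if $M$ has no zero with positive real part. More precisely:*

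*(I) If $M(\lambda)=0$ and $\operatorname{Re}\lambda>0$, then $B(L)\ge\operatorname{Re}(1/\lambda)$ for every $L$.*

*(II) If there is no such zero, then for every $\delta>0$ there is an $L$ such that, for every $n$, some $L$-Lipschitz operator has $\sup_q|\Theta_F(q)|\le\delta$.*

*(III) In either case, $\lim_{L\to\infty}B_n(L)=0$ for each fixed $n$.*

The proof is in Appendix A.3.

Part (III) shows that the obstruction comes from large action spaces. A dense set of estimates hides any single estimate lying among them, so an action is noticed only when its estimate exceeds the rest. The operator must then undo the noise from one side.

For a symmetric law, $M$ is even. The criterion becomes the condition of Newman (1974) for the Lee–Yang theorem.

**Corollary 3.2.** *For symmetric bounded errors, $B(L)\to0$ if and only if all zeros of $M$ are purely imaginary.*

**Example 3.2.**

- If the error is $0$ with probability $p<1$ and otherwise equally likely to be $\pm\epsilon$, then $M(\lambda)=p+(1-p)\cosh\epsilon\lambda$. The bias is removable exactly when $p\le1/2$.
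- If the error has density proportional to $e^{\theta z}$ on $[-\epsilon,\epsilon]$, the zeros are $-\theta+i\pi k/\epsilon$ for nonzero integers $k$. The bias is removable exactly when $\theta\ge0$.

Uniform errors ($\theta=0$) are therefore a boundary case. For them we determine the rate.

**Theorem 3.4 (Rate).** *There are absolute constants $c,C>0$ such that, for uniform errors and all $L\ge1$,*
$$\frac{c\,\epsilon}{\log(2L)}\le B(L)\le\frac{C\,\epsilon}{\log(2L)}.$$

The proof is in Appendix A.4.

Reducing the bias to $\delta$ for every number of actions thus requires, and is possible with, a Lipschitz constant exponential in $\epsilon/\delta$.

## 4 Lipschitz Operators for Multi-Agent Reinforcement Learning

Let $N$ agents have values $q^1,\dots,q^N\in\mathbb R^n$, each entry observed with an independent error. A mixer $f$ turns the estimates $x^i$ into the joint table
$$Q_{tot}(\mathbf a)=f(x^1_{a_1},\dots,x^N_{a_N}).$$
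Following Gan, Zhang, and Tan, the slopes of $f$ in each variable lie in an interval $[l_-,l_+]$ with $l_-\ge0$. This covers VDN (Sunehag et al. 2018) and QMIX (Rashid et al. 2018).

We allow any $L$-Lipschitz function of the whole table as the operator. Its bias is measured against $f(\max q^1,\dots,\max q^N)$. Let $B_n^f(L)$ be the least spread.

**Theorem 4.1.**

*(I) If $f(v)=\sum_iw_iv_i$ with $w_i>0$, then for every bounded error law,*
$$B_n^f(L)=\Big(\sum_iw_i\Big)B_n(L).$$
*It suffices to use decentralized operators $\sum_iw_iF(x^i)$.*

*(II) Let the errors be uniform, $l_-<l_+$ and $N\ge20$. There is a piecewise linear mixer with slopes in $[l_-,l_+]$ such that, for all $n$ and $L$,*
$$B_n^f(L)\ge2\epsilon N\Big(\frac{l_+-l_-}{400}-2Ll_+e^{-N/200}\Big).$$

The proof is in Appendix A.5.

With a linear mixer, centralization gains nothing and the Lipschitz constant need not grow with $N$. With the mixer in (II), a fixed bias per agent remains unless $L$ is exponential in $N$. This is a worst-case statement about the slope assumption, and the obstruction comes from the mixer rather than from the maximization.

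## 5 Conclusion and Future Work

Whether bounded expansion can remove overestimation is decided by the zeros of the error's moment generating function. Under uniform errors it can, at an exponential price, while contractive backups gain almost nothing over the maximum at long horizons.

Our operators use the error law and assume independent errors. We do not claim that learning converges with the strongly expanding ones. The exact value of $B(L)$ for uniform errors with $L>3$ remains open, as does the exact limit of $B(L)$ when the criterion fails.

## Appendix

Translating the errors changes neither $B_n$ nor the zeros of $M$. Scaling the errors multiplies $B_n$ and the reciprocals of the zeros by the same factor. **From now on the errors lie in $[-1,0]$, with $0$ in their support**, and spreads are in units of $2\epsilon$.

### A.1 Contraction

**Lemma A.1.** *If $F$ is $L$-Lipschitz and $\Delta(F)<\infty$, there is a permutation-symmetric $L$-Lipschitz operator $G$ with $\Delta(G)\le\Delta(F)$ and*
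$$G(x+d)-G(x)\le\tfrac{L+1}2\max_id_i-\tfrac{L-1}2\min_id_i\qquad(x,d\in\mathbb R^n).\tag{2}$$

*Proof.* Averaging over permutations, we may assume $F$ is symmetric. Since $|F-\bar F|\le L$, the function $F-\max$ is bounded. Consider
$$F_T(x)=\frac1T\int_0^T\big(F(x+c\mathbf 1)-c\big)\,dc.$$
These operators are symmetric and $L$-Lipschitz, and their biases are averages of biases of $F$. The functions $F_T-\max$ are uniformly bounded and change by $O(|a|/T)$ under $x\mapsto x+a\mathbf1$.

By Arzelà–Ascoli, there is a locally uniform limit $G$ along some sequence $T\to\infty$. It satisfies $\Delta(G)\le\Delta(F)$ and $G(x+a\mathbf1)=G(x)+a$. Taking $a=(\max d+\min d)/2$ and applying the Lipschitz bound to the increment $d-a\mathbf1$ gives (2). ∎

**Proof of Theorem 3.1.** (I) We may assume that $F$ is symmetric and satisfies (2). Then raising each entry by an amount in $[0,S]$ raises $F$ by at most $S/t$. Put $\phi(x)=\mathbb EF(x,Z_2,\dots,Z_n)$. Then
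$$\Theta_F(0)-\Theta_F(t,0,\dots,0)=t-\int_0^t\big(\phi(y)-\phi(y-1)\big)\,dy.\tag{3}$$
For $y\in(0,t)$ we have $\phi(y)-\phi(0)\le y/t$.

To bound $\phi(0)-\phi(x)$ for $x=y-1$, let $S=-\max(x,Z_2,\dots,Z_n)$. Raise by $S$ every entry of $(x,Z_2,\dots,Z_n)$ that is at least $x$. The resulting multiset has the law of $\{0,Z_2,\dots,Z_n\}$. Indeed, given the errors below $x$, the remaining errors cut $[x,0]$ into exchangeable spacings, and the move permutes these spacings cyclically. Therefore
$$\phi(0)-\phi(y-1)\le\frac{\mathbb ES}{t}=\frac1t\int_0^{1-y}(1-r)^{n-1}dr=\frac{1-y^n}{tn}.$$
Substituting both bounds into (3) proves (I).

(II) Put $m=(L-1)/2=1/t-1$, where now $t\in[1/2,1]$. In our normalization, (1) is
$$F(x)=x_{(1)}+m\min\{x_{(1)}-x_{(2)},t\}=\min\{(1+m)x_{(1)}-mx_{(2)},\ x_{(1)}+mt\}.$$
The second form shows that $F$ is $(1+2m)$-Lipschitz. Assume $q_1=\max q=0$ and write $X=q+Z$. We must show $-t/2\le\mathbb EF(X)\le0$.

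*Lower bound.* Condition on $\max_{i\ge2}X_i=-y$, and put $w=(X_1+y)_+$. Then $F(X)\ge-y+w+m\min(w,t)$. For $y\le1$, the mean of the right side is
$$-y+\int_0^y\big(w+m\min(w,t)\big)\,dw.$$
This is convex in $y$, with minimum $-t/2$ at $y=t$. For $y\ge1$, the right side equals $X_1+m\min(X_1+y,t)$, which is nondecreasing in $y$. So the conditional mean is always at least $-t/2$.

*Upper bound.* The variable $T=-X_{(1)}\in[0,1]$ has density
$$p(r)=\sum_i\mathbf 1\{q_i>-r\}\prod_{j\ne i}\mathbb P(X_j\le-r),\qquad0<r<1.$$
The quantity $\min\{X_{(1)}-X_{(2)},t\}$ is the measure of the set of $r\in(T,T+t)$ for which exactly one $X_i$ exceeds $-r$. Values $r>1$ contribute at most $(T+t-1)_+$.

A given $r\in(0,1)$ belongs to this set only if some $X_i$ lies in $(-r,-r+t)$ and all other entries are at most $-r$. Since $X_i\le q_i\le0$, this has probability at most $\min(r,t)\,p(r)$. Hence
$$\mathbb EF(X)\le\mathbb E\big[-T+m\min(T,t)+m(T+t-1)_+\big].$$
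The bracket is piecewise linear in $T$. At its nodes $0,\ 1-t,\ t,\ 1$ it equals
$$0,\qquad(m-1)(1-t),\qquad-(2t-1)^2/t,\qquad1-2t.$$
All four values are nonpositive, so $\mathbb EF(X)\le0$.

(III) The bias of the maximum lies between $\mathbb EZ_1=-1/2$ and $\mathbb E\max_iZ_i=-1/(n+1)$. This matches (I) at $L=1$. The formula for $B(L)$ follows from (II) and from (I) as $n\to\infty$. ∎

### A.2 Performance Bound

**Proof of Theorem 3.2.** A fixed point $Q$ of $\mathcal T_{\bar F}$ is the optimal Q-function for the rewards
$$R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\Theta_F(Q(s',\cdot)).$$
The perturbation lies in an interval of length $\gamma\Delta(F)$. A greedy policy is optimal for the perturbed rewards, so it loses at most $\gamma\Delta(F)/(1-\gamma)$.

Conversely, for $q\in\mathbb R^n$, let $s_q$ be an absorbing state with rewards $q_a-\gamma\bar F(q)$. Then $Q(s_q,\cdot)=q$ is fixed by the backup, and
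$$\bar F(q)-V^*(s_q)=\frac{\Theta_F(q)}{1-\gamma}.$$
Add a start state in which action 1 leads to $s_q$ with reward $-\gamma\bar F(q)$, and every other action leads to $s_{q'}$ with reward $-\gamma\bar F(q')$. All its actions have fixed-point value $0$, so action 1 is greedy. It loses at least $\gamma(\Theta_F(q)-\Theta_F(q'))/(1-\gamma)$. Take the supremum over $q$ and $q'$. ∎

**Proof of Corollary 3.1.** Take $L=1/\gamma$, so that $1-t=(1-\gamma)/(1+\gamma)$. Theorem 3.1 gives
$$B_n(1)-B_n(L)\le\frac{1-t}2+\frac{1-t^n}{n(n+1)}\le\frac{1-t}2\cdot\frac{n+3}{n+1}.$$
Multiply by $2\epsilon\gamma/(1-\gamma)$ and apply Theorem 3.2. For the last claim, use (1) with $L\uparrow1/\gamma$. ∎

### A.3 Removing Overestimation

A *profile* is a bounded measurable function $h$ on $\mathbb R$ that equals $1$ on $(-\infty,0]$ and is integrable on $(0,\infty)$. Define
$$D_h(x)=\int_{-\infty}^{\max x}\prod_ih(x_i-u)\,du,\qquad F_h=\max-D_h,\qquad\mathcal Kh(s)=\mathbb Eh(s+Z_1).$$
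If $h$ is a profile, so is $\mathcal Kh$. We also write $\|\xi\|_*=\sup_I|\int_I\xi|$, where $I$ ranges over intervals.

**Lemma A.2.** *Let $h$ and $g$ be real profiles. For every $n$:*

*(a) $\Theta_{F_h}=-D_{\mathcal Kh}$.*

*(b) If $h$ has total variation $V$ and $|h|\le\theta<1$ on $(0,\infty)$, then $F_h$ is $V/(1-\theta)$-Lipschitz.*

*(c) If $|g|\le1$ and $g^\circ=g\mathbf1_{(0,\infty)}$, then $|D_g|\le\|g^\circ\|_*+\|g^\circ\|_2^2$.*

*Proof.* For any $A\ge\max x$,
$$F_h(x)=A-\int_{-\infty}^A\prod_ih(x_i-u)\,du.\tag{4}$$

(a) Take $x=q+Z$ and $A=\max q$, and use independence and Fubini's theorem.

(b) Move one entry from $a$ to $a'>a$, and suppose that $k$ other entries are at least $a'$. The integrand in (4) changes only for $u<a'$. There each of those $k$ factors has modulus at most $\theta$. Since $\int|h(a'-u)-h(a-u)|\,du\le V(a'-a)$, the value of $F_h$ changes by at most $V\theta^k(a'-a)$.

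Thus $F_h$ is Lipschitz, and almost everywhere its derivative in the $(k+1)$-st largest entry has modulus at most $V\theta^k$. Summing gives $\|\nabla F_h\|_1\le V/(1-\theta)$.

(c) Sort $q_1\ge q_2\ge\cdots$. For $u\in(q_2,q_1)$ only the first factor differs from $1$, so this range contributes at most $\|g^\circ\|_*$. For $u<q_2$, bound all but the first two factors by $1$ and apply Cauchy–Schwarz. ∎

We use the following consequence of inner–outer factorization and Beurling's theorem (Garnett 1981, Chapter II, §§5–7). Let $H^2$ be the Hardy space of the right half-plane. If $M$ is bounded, analytic and zero-free there, and extends analytically across the imaginary axis, then the closure of $MH^2$ is $e^{-a\lambda}H^2$ for some $a\ge0$.

**Lemma A.3.** *Let $r$ be a smooth real profile that vanishes near $+\infty$, and let $\delta>0$. There is a smooth real function $h$, equal to $1$ near $-\infty$ and to $0$ near $+\infty$, such that $\xi=\mathcal Kh-r$ satisfies*
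$$\|\xi\|_\infty,\ \|\xi\|_2,\ \|\xi\|_*\le\delta.$$
*If $M$ has no zero with positive real part, $h$ can be chosen to be a profile.*

*Proof.* We have $\int(\mathcal Kr-r)=-\mathbb EZ_1$. Choose a real $\chi\in C_c^\infty(0,\infty)$ with $\int\chi=\mathbb EZ_1$. Then
$$w(s)=\int_{-\infty}^s\big(\mathcal K(r+\chi)-r\big)$$
is smooth and compactly supported in $[0,\infty)$.

For $v\in C_c^\infty(\mathbb R)$, the choice $h=r+\chi+v'$ gives $\xi=(w+\mathcal Kv)'$. By Sobolev embedding, all three norms of $\xi$ are at most a constant times the $W^{2,2}(\mathbb R)$ norm of $w+\mathcal Kv$. It suffices to make this norm small, and we may take the real part of $v$ afterwards.

On $W^{2,2}(\mathbb R)$, the map $\mathcal K$ is the bounded Fourier multiplier $M(iy)$. This multiplier is nonzero almost everywhere, so $\mathcal K$ has dense range. Since $C_c^\infty(\mathbb R)$ is dense, the first claim follows.

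For the second claim, let $W\subset W^{2,2}(\mathbb R)$ consist of the functions vanishing on $(-\infty,0]$. The space $C_c^\infty(0,\infty)$ is dense in $W$. By the Paley–Wiener theorem,
$$v\mapsto(1+\lambda)^2\int_0^\infty e^{-\lambda s}v(s)\,ds$$
is an isomorphism from $W$ onto $H^2$. It turns $\mathcal K$ into multiplication by $M$, which is entire and bounded by $1$ on the right half-plane.

By the cited result, the closure of $\mathcal KW$ consists of the functions in $W$ that vanish on $(0,a)$, for some $a\ge0$. Suppose $a>0$. Since $0$ is in the support of the errors, a nonnegative bump $v$ in $(0,a)$ has $\mathcal Kv\not\equiv0$ on $(0,a)$, a contradiction. So $\mathcal KW$ is dense in $W$, and we can take $v\in C_c^\infty(0,\infty)$. ∎

**Lemma A.4.** *Let $\Omega\subset\mathbb C$ be bounded, open and connected. Let $I\subset\Omega$ be a nonempty open real interval, let $z_*\in\Omega$ be real, and let $\delta>0$. There are finitely many $z_k\in I$ and real $c_k$ with $\sum_kc_k=1$ such that*
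$$\Big|G(z_*)-\sum_kc_kG(z_k)\Big|\le\delta\sup_\Omega|G|$$
*for every real polynomial $G$.*

*Proof.* Consider the Hilbert space of square-integrable analytic functions on $\Omega$. Point evaluations are continuous. By the identity theorem, evaluations at points of $I$ span a dense subspace of the dual. Since $\|G\|_{L^2(\Omega)}\le|\Omega|^{1/2}\sup_\Omega|G|$, the inequality holds with $\delta/2$ for some complex coefficients. Take their real parts. The choice $G=1$ gives $|1-\sum c_k|\le\delta/2$, so adjusting one coefficient completes the proof. ∎

**Proof of Theorem 3.3.** (I) Choose symmetric $L$-Lipschitz operators $F_n$ with $\Delta(F_n)\le B(L)+1/n$. Let $U_2,\dots,U_n$ be independent and uniform on $[-1,0]$, independent of $Z$. Put $Y_i=U_i+Z_i$ and
$$\phi_n(x)=\mathbb E\big[F_n(x,Y_2,\dots,Y_n)-F_n(0,Y_2,\dots,Y_n)\big].$$

Let $\Gamma_n$ be the length of the longest open subinterval of $[-1,0]$ containing no $Y_i$. Every such subinterval has positive probability under the law of $Y_i$, so $\mathbb E\Gamma_n\to0$. For $x\in[-1,0]$, the sorted versions of $(x,Y)$ and $(0,Y)$ differ by at most $\Gamma_n$ in each entry. Hence $|\phi_n(x)|\le L\,\mathbb E\Gamma_n$ on $[-1,0]$. A subsequence of $\phi_n$ therefore converges locally uniformly to an $L$-Lipschitz function $\phi$ that vanishes on $[-1,0]$.

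For $s\ge0$, the quantity $\mathbb E\phi_n(s+Z_1)-s$ differs from $\mathbb E\,\Theta_{F_n}(s,U_2,\dots,U_n)$ by a constant. Thus
$$\beta(s)=\mathbb E\phi(s+Z_1)-s$$
has oscillation at most $B(L)$ on $[0,\infty)$. Since $\beta(0)=0$, we get $|\beta|\le B(L)$ there. Because $\phi$ vanishes on $[-1,0]$,
$$\int_0^\infty e^{-\lambda s}\beta(s)\,ds=M(\lambda)\int_0^\infty e^{-\lambda x}\phi(x)\,dx-\frac1{\lambda^2}\qquad(\operatorname{Re}\lambda>0).$$
At a zero of $M$ this gives $|\lambda|^{-2}\le B(L)/\operatorname{Re}\lambda$, which is (I).

(II) We first find a profile with small bias. We then reach that bias by extrapolating from profiles covered by Lemma A.2(b).

*Step 1: a profile with small bias.* Fix $t\in(0,1/2)$ and let $p=\mathbb P(Z_1>-t)>0$. Let $r$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,t]$ and to $0$ on $[2t,\infty)$. Lemma A.3, translated by $t$, gives a smooth $\tilde h$ that equals $1$ on $(-\infty,t]$ and vanishes near $+\infty$. Its residual $\xi=\mathcal K\tilde h-r$ vanishes on $(-\infty,t]$, and we make all three norms of $\xi$ at most $tp$.

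For $z\in\mathbb C$, define
$$h_0=\mathbf1_{(-\infty,0]},\qquad h_1=(1-t)\tilde h+th_0,\qquad h_z=(1-z)h_0+zh_1,\qquad g_z=\mathcal Kh_z.$$
We have $0\le g_0\le1$ and $\int_0^\infty g_0\le1$. For $s\le t$, $g_1(s)\in[0,1]$. For $s>t$,
$$-\tfrac12\le g_1(s)\le(1-t)(1+tp)+t(1-p)\le1.$$

At $z_*=1-t$, put $a=(1-t)^2$. Then
$$g_{z_*}=\big[ar+(1-a)g_0\big]+a\xi.$$
The bracket takes values in $[0,1]$ and has integral at most $4t$ over $(0,\infty)$. Also $|g_{z_*}|\le1$. Lemma A.2(c) gives
$$|D_{g_{z_*}}(q)|\le5t+(8t+2t^2)\le14t\qquad\text{for all }n\text{ and }q.\tag{5}$$

*Step 2: a bound for complex $z$.* Let $\Omega$ be the open rhombus given by $|\arg z|<\pi/6$ and $|\arg(1-z)|<\pi/6$. For $z\in\Omega$ and $s\in\mathbb R$, put
$$\psi=1-g_z(s)=(1-z)(1-g_0(s))+z(1-g_1(s)).$$
Both $1-g_0(s)$ and $1-g_1(s)$ lie in $[0,3/2]$. So $\psi$ lies in the sector $|\arg\psi|\le\pi/6$ and satisfies $\operatorname{Re}\psi\le3/2$. It follows that
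$$|\psi|^2\le\tfrac43(\operatorname{Re}\psi)^2\le2\operatorname{Re}\psi,$$
that is, $|g_z(s)|\le1$.

All the $g_z$ vanish beyond a common point $b>0$. Hence $z\mapsto D_{g_z}(q)$ is a real polynomial bounded by $b$ on $\Omega$, for every $n$ and $q$.

*Step 3: extrapolation.* Choose $I=(0,z_0)\subset(0,1)$ so that $|h_z|\le1/2$ on $(0,\infty)$ for all $z\in I$. Apply Lemma A.4 with accuracy $t/b$, and set
$$F=\sum_kc_kF_{h_{z_k}}.$$
Neither the $c_k$ nor the $z_k$ depend on $n$. By Lemma A.2(b), the Lipschitz constant of $F$ is bounded independently of $n$. By Lemma A.2(a), $\Theta_F=-\sum_kc_kD_{g_{z_k}}$. Step 2 and (5) now give $|\Theta_F|\le15t$. Since $t$ was arbitrary, (II) follows.

(III) Let $r$ be a smooth nonincreasing profile that vanishes on $[t,\infty)$. Take $h$ and $\xi$ from the first part of Lemma A.3, with $\delta\le1$. The operator
$$F(x)=\int_{\mathbb R}\Big(\mathbf1\{u>0\}-\prod_ih(x_i-u)\Big)du$$
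is Lipschitz. Its mean $\bar F$ is the same expression with $r+\xi$ in place of $h$.

Expand that product. The part without $\xi$ gives $F_r(q)$, which is within $t$ of $\max q$. A term with one factor $\xi$ integrates it against a monotone function with values in $[0,1]$, so it contributes at most $\|\xi\|_*\le\delta$. A term with two or more factors $\xi$ contributes at most $\|\xi\|_2^2\le\delta$. Thus $|\Theta_F|\le t+2^n\delta$, which is arbitrarily small for fixed $n$. ∎

### A.4 The Rate for Uniform Errors

Here $\mathcal Kh(s)=\int_{s-1}^sh$, and all implied constants are absolute. For $q\in\mathbb R^n$, let $Y(u)=\sum_i(q_i-u)_+$. This function maps $(-\infty,\max q)$ onto $(0,\infty)$ with slope at most $-1$. So there is a function $\rho_q$ with $0\le\rho_q\le1$ such that
$$\int_{-\infty}^{\max q}e^{-\zeta Y(u)}du=\int_0^\infty e^{-\zeta y}\rho_q(y)\,dy\qquad\text{for all }\zeta>0.\tag{6}$$

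**Lemma A.5.** *For $\zeta\in[1/2,1]$ and $\eta\in(0,1]$, there is an $O(1/\eta)$-Lipschitz operator $F^\zeta$ such that, uniformly in $n$ and $q$,*
$$\Theta_{F^\zeta}(q)=-\int_0^\infty e^{-\zeta y}\rho_q(y)\,dy+O(\eta).$$

*Proof.* We use the standard one-sided inverse of uniform noise (see, e.g., Goldenshluger and Kim 2021). Let
$$k(x)=1-\zeta\sum_{j\in\mathbb Z,\ 0\le j<x}e^{-\zeta(x-j)}.$$
A telescoping sum gives $\mathcal Kk(s)=e^{-\zeta s_+}$. For $x>0$ we have $\zeta e^{-\zeta}\le1-k(x)\le\zeta/(1-e^{-\zeta})$, so $|k(x)|\le0.7$. The variation of $k$ on each unit interval is $O(1)$. Cutting a bounded interval $I\subset[0,\infty)$ into unit intervals and a remainder gives
$$\Big|\int_Ik\Big|\le0.7+\sum_{j\ge1}e^{-j/2}<3.$$

Put $h(x)=k(x)e^{-\eta x_+}$ and $F^\zeta=F_h$. The variation of $h$ is $O(1/\eta)$, so Lemma A.2(b) gives the Lipschitz bound. The second mean value theorem gives $|\int_Ih|\le3$ for intervals $I\subset[0,\infty)$.

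Let $g=\mathcal Kh$, $\bar g(s)=e^{-(\zeta+\eta)s_+}$, $\xi=g-\bar g$ and $\tau(s)=\min(s_+,1)$. For $s>0$,
$$\xi(s)=\mathbb E\Big[k(s+Z_1)\big(e^{-\eta(s+Z_1)_+}-e^{-\eta s}\big)\Big],\qquad\text{so}\qquad|\xi(s)|\le2\eta\,\tau(s)e^{-\eta s}.$$
For $s\ge1$ this reads $\xi(s)=\mathbb E[(1-e^{\eta Z_1})h(s+Z_1)]$. Hence $\|\xi\|_*\le4\eta$. Moreover, both $|g|$ and $\bar g$ are at most $1-0.3\tau$.

We now compare $D_g(q)$ with $D_{\bar g}(q)$. Sort $q$ in decreasing order and put $s_i=q_i-u$. The range $u\in(q_2,q_1)$ contributes at most $\|\xi\|_*$ to the difference. For $u<q_2$, let $S=\sum_{i\ge3}\tau(s_i)$. Replacing one factor at a time gives
$$\Big|\prod_{i\ge3}g(s_i)-\prod_{i\ge3}\bar g(s_i)\Big|\le2\eta Se^{-0.3(S-1)}=O(\eta).$$
Since $s_1\ge s_2>0$, the full products differ by at most
$$|\xi(s_1)\xi(s_2)|+|\xi(s_1)|\bar g(s_2)+\bar g(s_1)|\xi(s_2)|+O(\eta)\,\bar g(s_1)\bar g(s_2)\le4\eta^2e^{-2\eta s_2}+O(\eta)\,e^{-s_2/2}.$$
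This integrates to $O(\eta)$, so $D_g=D_{\bar g}+O(\eta)$.

Finally, $D_{\bar g}$ is (6) with exponent $\zeta+\eta$. Changing the exponent to $\zeta$ costs at most $1/\zeta-1/(\zeta+\eta)\le4\eta$. Lemma A.2(a) completes the proof. ∎

**Proof of Theorem 3.4.** *Upper bound.* We use an exponential sum from the theory of Müntz–Legendre polynomials (Borwein and Erdélyi 1995). For an integer $J\ge1$, let $\mu_k=(J+k)/(4J)$ for $1\le k\le J$. Define $a_k$ by
$$A(z)=1-\prod_k\frac{z-\mu_k}{z+\mu_k}=\sum_k\frac{a_k}{z+\mu_k}.$$
Letting $z\to\infty$ gives $\sigma:=\sum_ka_k=2\sum_k\mu_k=(3J+1)/4$. Since $A(\mu_k)=1$, the function $E(y)=\sum_ka_ke^{-\mu_ky}$ satisfies
$$\int_0^\infty E^2=\sum_ka_kA(\mu_k)=\sigma.$$
Computing residues and using $\mu_j+\mu_k\le1$, we get
$$\sum_k|a_k|\le\sum_k\frac{(4J)^{J-1}}{(k-1)!\,(J-k)!}=\frac{(8J)^{J-1}}{(J-1)!}\le(8e)^J.$$

Take $\eta=e^{-8J}$ in Lemma A.5, and set $F=\sigma^{-2}\sum_{j,k}a_ja_kF^{\mu_j+\mu_k}$. The coefficients sum to $1$, and their absolute values sum to at most $e^{7J}$. So $F$ is $O(e^{15J})$-Lipschitz, and
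$$\Theta_F(q)=-\sigma^{-2}\int_0^\infty E^2\rho_q+O(e^{-J}).$$
The main term lies in $[-1/\sigma,0]$, so $\Delta(F)=O(1/J)$. Choose $J$ proportional to $\log L$. For bounded $L$, use the maximum.

*Lower bound.* We adapt the polynomial argument of Nisan and Szegedy (1994). Let $d$ be the least positive integer with $2^d\ge1344\,e\,Ld$, so that $d=O(\log(2L))$. Put $n=21d^2$ and $t=1/(84ed)$.

Suppose that $F$ is $L$-Lipschitz and $\Delta(F)\le t/8$. Subtract a constant so that $\mathbb EF(Z)=0$. Then $|\Theta_F|\le t/8$, and $|F|\le2L$ on $[-1,1]^n$.

Let the $q_i$ be independent, equal to $t$ with probability $p$ and to $0$ otherwise. Then $\Phi(p)=\mathbb EF(q+Z)$ is a polynomial in $p$, and
$$\big|\Phi(p)-t\big(1-(1-p)^n\big)\big|\le t/8\qquad\text{on }[0,1].$$
The law of $q_i+Z_i$ is the error law plus $p$ times a signed measure of total variation norm $2t$. For $j>d$, the coefficient of $p^j$ in $\Phi$ therefore has modulus at most
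$$2L\binom nj(2t)^j\le2L\Big(\frac{2ent}{j}\Big)^j\le2L\,2^{-j}.$$
These bounds sum to at most $2L\,2^{-d}\le t/8$.

So the truncation $\Pi$ of $\Phi$ at degree $d$ is within $t/4$ of $t(1-(1-p)^n)$ on $[0,1]$. In particular, $|\Pi|\le5t/4$ there, and $\Pi(1/n)-\Pi(0)\ge t/8$. Markov's inequality on $[0,1]$ states that $\max|\Pi'|\le2d^2\max|\Pi|$. It gives $n\le20d^2$, a contradiction. Hence $B(L)\ge t/8\ge c/\log(2L)$. ∎

### A.5 Overestimation with Several Agents

**Proof of Theorem 4.1.** (I) *Upper bound.* By Lemma A.1, we may restrict to operators $F$ satisfying (2). Changing each $x^i$ by $d^i$ changes the joint table by a table $D$ with
$$\max D=\sum_iw_i\max d^i,\qquad\min D=\sum_iw_i\min d^i.$$
Summing (2) shows that $\sum_iw_iF(x^i)$ increases by at most $\frac{L+1}2\max D-\frac{L-1}2\min D\le L\|D\|_\infty$. It is therefore a well-defined $L$-Lipschitz function of the table. Like any real Lipschitz function, it extends to all tables with the same constant. Its spread is $(\sum_iw_i)\Delta(F)$.

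*Lower bound.* The $L$-Lipschitz operators on $\mathbb R^n$ with $F(0)=0$ form a convex set that is compact under locally uniform convergence. For a finitely supported law $\pi$ on pairs $(q,q')$, the payoff $\mathbb E_\pi[\Theta_F(q)-\Theta_F(q')]$ is affine in each of $F$ and $\pi$, and continuous in $F$. The minimax theorem (Fan 1953) lets us exchange $\min_F$ and $\sup_\pi$. Hence for each $\delta>0$ there is a $\pi$ whose payoff is at least $B_n(L)-\delta$ against every $L$-Lipschitz $F$.

Let $G$ be an $L$-Lipschitz operator on tables. Draw $N$ independent pairs from $\pi$, and switch the agents from their first vector to their second, one at a time. Given the values and errors of the other agents, $G/w_i$ is an $L$-Lipschitz function of $x^i$. The $i$-th switch therefore lowers the expected bias by at least $w_i(B_n(L)-\delta)$. Sum over $i$ and let $\delta\to0$.

(II) We use the standard fact that a linear code with large dual distance has uniform marginals on small sets of coordinates. Let $\mathcal C\subset\mathbb F_2^N$ be the span of $\lfloor N/2\rfloor$ independent uniform vectors. A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. By a union bound, we can choose $\mathcal C$ so that its dual has no nonzero word of weight at most $N/10$. Then any set of at most $N/10$ coordinates is uniformly distributed on every coset of $\mathcal C$. Since $|\mathcal C|\,2^{0.47N}<2^N$, some coset $\mathcal C'$ has distance more than $N/10$ from $\mathcal C$.

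Identify $\mathbb F_2$ with $\{0,1\}$, put $t=1/20$, and define
$$f(v)=\frac{l_++l_-}2\sum_iv_i+\frac{l_+-l_-}2\min_{c\in\mathcal C}\|v-tc\|_1.$$
Its slopes lie in $[l_-,l_+]$. Give agent $i$ the values $(tc_i,0,\dots,0)$, with $c$ uniform on either $\mathcal C$ or $\mathcal C'$. The linear part of $f$ has the same mean in both cases. So the two means of the target $f(tc)$ differ by at least $(l_+-l_-)N/400$.

The estimate $tc_i+Z^i_1$ can be generated as follows. With probability $1-t$, draw it uniformly from $[t-1,0]$ without reading $c_i$. Otherwise read $c_i$, and draw uniformly from $[0,t]$ if $c_i=1$ and from $[-1,t-1]$ if $c_i=0$.

Given that at most $N/10$ coordinates are read, the estimates have the same law for both cosets. By Hoeffding's inequality, more than $N/10$ are read with probability at most $e^{-N/200}$. Any two of the possible tables are within $2l_+N$ of each other. So the two means of an $L$-Lipschitz operator differ by at most $2Ll_+Ne^{-N/200}$. Subtracting this from the difference of the targets, and restoring the unit $2\epsilon$, gives the claim. ∎
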